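\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{x^\ast}
\newcommand{\s}{\sigma}
\newcommand{\ve}{\varepsilon}

\title{A Short Proof of the Quantile-RK Error Horizon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the right-hand side of a linear system carries both dense noise and sparse corruption, the quantile-based randomized Kaczmarz method (qRK) converges up to an error horizon that does not depend on the size of the corruption. Battaglia and Ma proved an explicit bound of this kind under a deterministic condition on the matrix. We give a half-page, self-contained proof of their theorem, with a weaker hypothesis and better constants. It combines the Pythagorean theorem with one inequality between an admitted corrupt row and a rejected non-corrupt row. No estimate of the quantile and no auxiliary iteration is needed. We also show that their companion bound for the double quantile method (dqRK) fails as stated, and we prove a corrected version.
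\end{abstract}

\section{Introduction}

Consider an overdetermined linear system $Ax=b$ with $A\in\R^{m\times n}$. The Kaczmarz method \cite{kacz} solves it by projecting onto the hyperplane of one equation at a time. If the equation is drawn at random (RK), the iterates converge exponentially on consistent systems \cite{RK}. If $b$ is perturbed, they converge up to an \emph{error horizon} governed by the largest entry of the perturbation \cite{needell}, so one badly corrupted entry ruins the guarantee.

The quantile-based method qRK \cite{HNRS,stein} protects against this by using only equations with small residuals. The main theorem of Battaglia and Ma \cite[Theorem 5]{BM} bounds the error horizon of qRK in terms of the dense noise alone, however large the sparse corruption is. The purpose of this paper is to prove that theorem more simply.

\subsection{Notation}

Throughout, $A$ has full column rank and rows $a_1,\dots,a_m$ of Euclidean norm $1$, and
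\[
    b=A\x+\ve,\qquad \ve=\eta+\xi,\qquad \|\xi\|_0\le\beta m.
\]
Here $\eta$ is the noise and $\xi$ is the corruption. Row $i$ is \emph{corrupt} if $\xi_i\ne0$. We fix $q$ with $0\le\beta<q<1-\beta$. As in \cite{BM}, the numbers $qm$ and $(q-\beta)m$ are integers. For $I\subseteq[m]=\{1,\dots,m\}$, the restrictions of $A$ and of a vector $v$ to the rows in $I$ are written $A_I$ and $v_I$. Let $\s_{\max}$ be the largest singular value of $A$, and put
\[
    \s_{q-\beta,\min}=\min_{|I|=(q-\beta)m}\ \min_{\|x\|=1}\|A_Ix\|,
    \qquad
    \s_{\beta,\max}=\max_{|I|\le\beta m}\ \max_{\|x\|=1}\|A_Ix\|.
\]
Since the trace of $A_I^TA_I$ is $|I|$,
\begin{equation}
    \s_{q-\beta,\min}^2\le\frac{(q-\beta)m}{n}
    \qquad\text{and}\qquad
    \s_{\beta,\max}^2\le\beta m. \label{eq:trace}
\end{equation}
We abbreviate
\[
    r=\frac{\beta}{1-q-\beta},\qquad
    t=\frac{\s_{\max}}{\sqrt{(1-q-\beta)m}},\qquad
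    \tau=\min\{1,t\}.
\]

\subsection{Background}

Given $x_k$, sort the rows by increasing residual $|b_i-\langle a_i,x_k\rangle|$, breaking ties in any way. For qRK, the first $qm$ rows are \emph{admissible}. For dqRK \cite{dqRK}, which has a second parameter $q_0<q$ with $q_0m$ an integer, the admissible rows are those in positions $q_0m+1,\dots,qm$. Both methods draw an admissible row $i$ uniformly at random and set
\[
    x_{k+1}=x_k+(b_i-\langle a_i,x_k\rangle)\,a_i.
\]
The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 5]{BM}}]
    \label{thm:BM}
    Suppose that $\eta$ and $\xi$ have disjoint supports and that
    \[
        C=\frac{q-\beta}{q}\cdot\frac{\s_{q-\beta,\min}^2}{qm}
        -\frac1q\left(\beta+\frac{2\s_{\max}^2r}{m}+\frac{4\s_{\max}\sqrt{\beta r}}{\sqrt m}\right)
    \]
    is positive. Then the iterates of qRK satisfy
    \[
        \E\|x_k-\x\|^2\le(1-C)^k\|x_0-\x\|^2+\frac1C\left(1+2r\frac{1-q}{q}\right)\|\eta\|_\infty^2.
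    \]
\end{theorem}

In \cite{BM} the hypothesis is written as
\[
    \frac{q}{q-\beta}\left(\frac{\beta m}{\s_{\max}^2}+2r+\frac{4\sqrt{\beta mr}}{\s_{\max}}\right)<\frac{\s_{q-\beta,\min}^2}{\s_{\max}^2},
\]
which is a rearrangement of $C>0$. In our notation, the term subtracted in $C$ equals $\frac\beta q(1+4t+2t^2)$.

\section{Contributions}

Our main contribution is a direct proof of Theorem~\ref{thm:BM}. The proof in \cite[Section 6.3]{BM} introduces an auxiliary iteration, which selects its row using $b$ but projects using $b-\eta$. It then passes through five steps:
\begin{enumerate}
    \item a bound on the quantile of the noisy residuals (Corollary 8 there);
    \item a bound on the auxiliary step conditioned on a corrupt row, which uses the disjoint supports (Corollary 9);
    \item the Strohmer--Vershynin bound conditioned on a non-corrupt row (Lemma 3, taken from \cite{stein});
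    \item a combination of these, maximized over the number of admissible corrupt rows (Lemma 5);
    \item a transfer from the auxiliary iteration back to qRK.
\end{enumerate}
We replace this chain by the identity \eqref{eq:pyth} and the inequality \eqref{eq:pair}, summed over rows. The inequality contains only squares, so no product of the error and the noise has to be estimated afterwards. Each of the resulting sums is bounded directly from the definitions. The proof invokes no earlier result on Kaczmarz methods, and it gives a stronger statement.

Section~\ref{sec:related} describes the sources of the ingredients. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The whole proof of Theorem~\ref{thm:BM} is in Section~\ref{sec:mainproof}.

\section{Related Work}
\label{sec:related}

Haddock, Needell, Rebrova, and Swartworth \cite{HNRS} introduced qRK and analyzed it for random matrices. Steinerberger \cite{stein} gave a deterministic analysis for $\eta=0$, on which \cite{BM} builds. We borrow two things from his paper. One is averaging over the rejected non-corrupt rows, which he uses to bound the quantile. The other is the quantity $\s_{\beta,\max}$, which he suggests in a remark.

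Noise was treated by Jarman and Needell \cite{JN} for random matrices, by Coria, Haddock, and Pacheco \cite{CHP} for time-varying perturbations, and by Zhang, Wang, and Zhang \cite{ZWZ} for a sparse variant. The closest recent analysis is that of Shvaiko and Rebrova \cite{SR}. Their Lemma 1 is a sharper and shorter version of step 1 above. Their theorem, however, concerns an averaged method with fresh mean-zero noise and sufficiently large corruptions. Both \cite{JN} and \cite{SR} bound the quantile first, and then distinguish two regimes according to whether the error is large or small relative to the noise. We need neither step.

The identity \eqref{eq:pyth} is the one behind Needell's bound for RK \cite{needell}. Chen et al.\ \cite{GWRK} start from it in their study of weighted sampling when $\eta=0$. Comparing selected corrupt equations with discarded clean ones is a familiar device in robust regression by hard thresholding; see Bhatia, Jain, and Kar \cite{BJK}, who also work with extreme singular values of row submatrices. What we add is the observation that this comparison, with suitable weights, can be inserted directly into Needell's identity, and that this alone proves Theorem~\ref{thm:BM}.

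\section{Main results}
\label{sec:main}

\subsection{qRK Error Horizon}

\begin{theorem}[qRK Error Horizon]
    \label{thm:main}
    Suppose that
    \[
        C_\ast=\frac{\s_{q-\beta,\min}^2-\s_{\beta,\max}^2}{qm}-\frac{6\beta\tau^2}{q}
    \]
    is positive. Then the iterates of qRK satisfy
    \[
        \E\|x_k-\x\|^2\le(1-C_\ast)^k\|x_0-\x\|^2+\frac1{C_\ast}\left(1+\frac{2\beta}{q}\right)\|\eta\|_\infty^2.
    \]
\end{theorem}

One always has $C_\ast\ge C$ and $\beta\le r(1-q)$, so Theorem~\ref{thm:main} contains Theorem~\ref{thm:BM}. The supports of $\eta$ and $\xi$ may overlap. Changing one line of the proof gives each of the following variants.

\begin{cor}[Alternate qRK Bounds]
    \label{cor:alt}
    \leavevmode
    \begin{enumerate}
        \item[(a)] Theorem~\ref{thm:main} remains true with $(1+2\beta/q)\|\eta\|_\infty^2$ replaced by $\max\{1,3r\}\|\eta\|^2/(qm)$.
        \item[(b)] If $\eta=0$, then $\E\|x_k-\x\|^2\le(1-C_s)^k\|x_0-\x\|^2$ for every $s>0$, where
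        \[
            C_s=\frac{\s_{q-\beta,\min}^2-s\,\s_{\beta,\max}^2-(1+1/s)\,r\,\s_{\max}^2}{qm}.
        \]
    \end{enumerate}
\end{cor}

\subsubsection{Comparison to earlier bounds}

Corollary~\ref{cor:alt}(b) contains two known noiseless rates. The choice $s=1$, with $\s_{\beta,\max}^2\le\beta m$, gives \cite[Corollary 1]{BM}. For $\beta>0$, the choice $s=\sqrt r$, with $\s_{\beta,\max}\le\s_{\max}$, gives the penalty $(2\sqrt r+r)\s_{\max}^2/(qm)$ in the main theorem of \cite{stein}.

The gap between $C_\ast$ and $C$ can be substantial. By \eqref{eq:trace}, the condition $C>0$ forces $\beta<1/n$. In contrast, $C_\ast>0$ can hold with $\beta$ independent of $n$, as in the random-matrix result of \cite{JN}.

For example, let $n\ge8$ and let the rows of $A$ be all $m=2^n$ vectors in $\{\pm n^{-1/2}\}^n$. Every unit vector $x$ has $\sum_i\langle a_i,x\rangle^2=m/n$ and $\sum_i\langle a_i,x\rangle^4\le3m/n^2$. By Cauchy--Schwarz, $\|A_Ix\|^2\le\sqrt{3\alpha}\,m/n$ whenever $|I|\le\alpha m$. Take $q=15/16$ and $\beta=1/256$, so that $r=1/15$. Using $\alpha=1-q+\beta$ and $\alpha=\beta$, we obtain
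\[
    C_\ast\ge\frac1{qn}\left(1-\frac{\sqrt{51}}{16}-\frac{\sqrt3}{16}-\frac6{15}\right)>\frac1{25n}.
\]
For $n\ge256$, Theorem~\ref{thm:BM} does not apply to this example.

\subsection{Analogous Results for dqRK}

Let $w=q-q_0$, assume $\beta<q_0$ and $\beta<w$, and put
\[
    D=\frac{w-\beta}{w}\cdot\frac{\s_{q-\beta,\min}^2}{qm}-\frac\beta w(1+4t+2t^2).
\]
For $D>0$ and disjointly supported $\eta$ and $\xi$, Theorem 7 of \cite{BM} asserts that dqRK satisfies
\begin{equation}
    \E\|x_{k+1}-\x\|^2\le(1-D)\,\E\|x_k-\x\|^2+\frac1D\left(1+2r\frac{1-q}{w}\right)\|\eta\|_\infty^2. \label{eq:claim}
\end{equation}

\begin{prop}
    \label{prop:counter}
    There is a system satisfying these hypotheses for which \eqref{eq:claim} fails at $k=0$.
\end{prop}

Because the failure occurs at the first step, it persists if \eqref{eq:claim} is read as a $k$-step bound in the style of Theorem~\ref{thm:BM}. The gap is in \cite[Corollary 12]{BM}, whose proof needs a larger residual to mean a larger value of $|\langle a_i,x_k-\x\rangle|$ on non-corrupt rows. Noise can reverse this order. This does not affect Theorem~\ref{thm:BM}. The order can be reversed by at most $2\|\eta\|_\infty$, which leads to the following replacement.

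\begin{theorem}[dqRK Error Horizon]
    \label{thm:dq}
    Let $0<\lambda<1$, and suppose that
    \[
        D_\lambda=(1-\lambda)\frac{w-\beta}{w}\cdot\frac{\s_{q-\beta,\min}^2}{qm}-\frac{\s_{\beta,\max}^2}{wm}-\frac{6\beta\tau^2}{w}
    \]
    is positive. Then the iterates of dqRK satisfy
    \[
        \E\|x_k-\x\|^2\le(1-D_\lambda)^k\|x_0-\x\|^2+\frac1{D_\lambda}\left(1+\frac{2\beta}{w}+\frac4\lambda\right)\|\eta\|_\infty^2.
    \]
    If $D>0$, then $D_\lambda>0$ for all sufficiently small $\lambda$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of the qRK Error Horizon Bound (Theorems \ref{thm:BM} and \ref{thm:main})}
\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix $x_k$ and the ordering of the rows, and let $\E_k$ denote expectation over the next row drawn. Write $e=x_k-\x$ and $u=Ae$, so that $b-Ax_k=\ve-u$. A step with row $i$ gives $x_{k+1}-\x=(e-u_ia_i)+\ve_ia_i$. Since $e-u_ia_i$ is orthogonal to $a_i$, this vector has squared norm $\|e\|^2-u_i^2+\ve_i^2$. Hence, with $B$ the set of admissible rows,
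    \begin{equation}
        \E_k\|x_{k+1}-\x\|^2=\|e\|^2+\frac1{|B|}\sum_{i\in B}(\ve_i^2-u_i^2). \label{eq:pyth}
    \end{equation}

    Let $S$ be the set of corrupt rows in $B$, let $G=B\setminus S$, and let $N$ be the set of non-corrupt rows outside the first $qm$. Then $|S|\le\beta m$, $|G|\ge(q-\beta)m$, and $|N|\ge(1-q-\beta)m>0$. For $i\in S$ and $j\in N$, the ordering gives $|\ve_i-u_i|\le|\eta_j-u_j|$. By Cauchy--Schwarz with $\frac12+\frac16+\frac13=1$,
    \begin{equation}
        \ve_i^2\le(|u_i|+|u_j|+|\eta_j|)^2\le2u_i^2+6u_j^2+3\eta_j^2. \label{eq:pair}
    \end{equation}
    Average this over $j\in N$ and sum over $i\in S$. As $\ve_i=\eta_i$ on $G$, we get
    \begin{equation}
        \sum_{i\in B}(\ve_i^2-u_i^2)\le-\|u_G\|^2+\|u_S\|^2+6|S|\frac{\|u_N\|^2}{|N|}
        +\left(\|\eta_G\|^2+3|S|\frac{\|\eta_N\|^2}{|N|}\right). \label{eq:sum}
    \end{equation}

    By definition, $\|u_G\|\ge\s_{q-\beta,\min}\|e\|$ and $\|u_S\|\le\s_{\beta,\max}\|e\|$. Also $\|u_N\|^2/|N|\le\tau^2\|e\|^2$, because $\|u\|_\infty\le\|e\|$ and $\|u\|\le\s_{\max}\|e\|$. The term in parentheses is at most $(|B|+2|S|)\|\eta\|_\infty^2$. Since $|B|=qm$, \eqref{eq:pyth} yields
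    \[
        \E_k\|x_{k+1}-\x\|^2\le(1-C_\ast)\|e\|^2+\left(1+\frac{2\beta}q\right)\|\eta\|_\infty^2.
    \]
    By \eqref{eq:trace} we have $C_\ast\le1$, so we may take expectations, iterate, and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
    We have $\s_{\beta,\max}^2\le\beta m$ by \eqref{eq:trace}, and $6\tau^2\le4t+2t^2$ because $\tau^2\le\min\{t,t^2\}$. Hence $0<C\le C_\ast\le1$. Now apply Theorem~\ref{thm:main} and use $\beta\le r(1-q)$.
\end{proof}

\subsection{Proof of the Alternate qRK Bounds (Corollary \ref{cor:alt})}

\begin{proof}
    For (a), note that $G$ and $N$ are disjoint and $|S|/|N|\le r$. So the term in parentheses in \eqref{eq:sum} is at most $\max\{1,3r\}\|\eta\|^2$.

    For (b), replace \eqref{eq:pair} by $\ve_i^2\le(|u_i|+|u_j|)^2\le(1+s)u_i^2+(1+1/s)u_j^2$. The same summation gives
    \[
        \sum_{i\in B}(\ve_i^2-u_i^2)\le-\|u_G\|^2+s\|u_S\|^2+(1+1/s)\,r\,\|u_N\|^2\le-qm\,C_s\|e\|^2.
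    \]
    Substitute this into \eqref{eq:pyth} and iterate.
\end{proof}

\subsection{Proof of the dqRK Results (Proposition \ref{prop:counter} and Theorem \ref{thm:dq})}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
    Let $M=10^4$, $m=11M$, and $n=2$. Take $q_0=9/11$, $q=10/11$, $\beta=1/m$, $\x=0$, $\xi=0$, and $x_0=(3,3)$. The system is given by the following table.
    \[
        \begin{array}{c|c|c|c}
            \text{number of rows} & a_i & b_i=\eta_i & |b_i-\langle a_i,x_0\rangle|\\ \hline
            5M & (0,1) & 2 & 1\\
            4M & (1,0) & 2 & 1\\
            M & (1,-1)/\sqrt2 & 2 & 2\\
            M & (1,0) & 0 & 3
        \end{array}
    \]
    The admissible rows are exactly those of the third kind. They are orthogonal to $x_0$, so $\|x_1-\x\|^2=18+4=22$.

    Deleting any $M+1$ rows leaves at least $4M-1$ copies of each coordinate vector, so $\s_{q-\beta,\min}^2\ge4M-1$. Moreover $\s_{\max}^2=6M$, so $t^2=6M/(M-1)$ and $1+4t+2t^2<24$. Therefore
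    \[
        D\ge\frac{M-1}{M}\cdot\frac{4M-1}{10M}-\frac{24}{M}>0.39,
        \qquad
        1+2r\frac{1-q}{w}=1+\frac2{M-1}<1.01.
    \]
    All the hypotheses hold, but at $k=0$ the right side of \eqref{eq:claim} is less than $0.61\cdot18+4.04/0.39<21.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dq}]
    Keep the notation of Section~\ref{sec:mainproof}, with $B$ now the admissible set of dqRK. Then $|B|=wm$ and $|G|\ge(w-\beta)m>0$. Equations \eqref{eq:pyth}--\eqref{eq:sum} still hold. So do the estimates following them, except for the lower bound on $\|u_G\|$, which we now replace.

    Put $v=\|u_G\|/\sqrt{|G|}$ and choose $i\in G$ with $|u_i|\le v$. Let $L\supseteq G$ be the set of non-corrupt rows among the first $qm$. Each $l\in L\setminus G$ precedes $i$, so $|\eta_l-u_l|\le|\eta_i-u_i|$, and thus $|u_l|\le v+2\|\eta\|_\infty$. Since $(q-\beta)m\le|L|\le qm$,
    \[
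        \frac{\s_{q-\beta,\min}^2}{qm}\|e\|^2\le\frac{\|u_L\|^2}{|L|}\le(v+2\|\eta\|_\infty)^2\le\frac{v^2}{1-\lambda}+\frac4\lambda\|\eta\|_\infty^2.
    \]
    It follows that
    \[
        \frac{\|u_G\|^2}{wm}\ge\frac{w-\beta}{w}\,v^2\ge(1-\lambda)\frac{w-\beta}{w}\cdot\frac{\s_{q-\beta,\min}^2}{qm}\|e\|^2-\frac4\lambda\|\eta\|_\infty^2.
    \]
    Together with \eqref{eq:pyth} and \eqref{eq:sum}, this gives
    \[
        \E_k\|x_{k+1}-\x\|^2\le(1-D_\lambda)\|e\|^2+\left(1+\frac{2\beta}w+\frac4\lambda\right)\|\eta\|_\infty^2.
    \]
    As $0<D_\lambda\le1$, we may iterate as before. Finally, $\s_{\beta,\max}^2\le\beta m$ and $6\tau^2\le4t+2t^2$ show that $\lim_{\lambda\to0}D_\lambda\ge D$.
\end{proof}

\end{document}
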